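\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{invariant}[theorem]{Invariant}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm 1}

\newcommand{\NL}{\mathsf{NL}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\CL}{\mathsf{C}_{=}\mathsf{L}}
\newcommand{\NSPACE}{\mathsf{NSPACE}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Zero}{\mathit{Zero}}
\newcommand{\Next}{\mathit{Succ}}
\newcommand{\nm}{\mathrm{name}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\F}{\mathbb{F}}

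\title{Binarization without Hidden Stacks:\\
Cons-free Binary Logic Programs Capture NL\\ on Shared Ground Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binarization stores the pending goals of a logic program in a continuation.
Hr\r{u}za and \v{S}t\v{e}p\'anek removed the continuation variables from binarized
B-stratifiable programs. The resulting program may, however, still keep a stack in
the terms it builds. We determine when the stack can be removed altogether.

\medskip
Consider a relation on ground terms over a finite signature, queried by ground atoms.
It is shown that the relation is defined by a binary program that builds no terms if
and only if it is in nondeterministic logarithmic space (NL), the input being given
with equal subterms shared. The program can be chosen terminating, and it uses no
built-in order, arithmetic or negation. The main step is to turn the subterms of an
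arbitrary term into counters. As a consequence, the stack can be removed from the
relation of the program \texttt{FRONTIER}, on which the earlier transformation fails.
It cannot be removed from the relation of \texttt{SAMELEAVES}, on which that
transformation succeeds, unless $\NL=\CL$.
\end{abstract}

\section{Introduction}

A binary program has at most one atom in the body of each clause, so its computations
never have to remember pending goals. Such programs can simulate Turing machines
\cite{Tar77}, and every definite program can be made binary by passing the pending
goals in an argument, the \emph{continuation} \cite{TB90}. The control stack is then
a term.

Demoen \cite{D92} found a program whose continuation disappears under partial
deduction. Hr\r{u}za and \v{S}t\v{e}p\'anek \cite{HS04} proved that this happens for all
\emph{B-stratifiable} programs, and considered whether these are exactly the programs
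for which it happens. Behind this lies a question that does not depend on any
particular transformation: which relations can be computed without a stack? The
absence of continuation variables does not settle it, because a stack can be kept in
any argument. Demoen's program does just that. We therefore ask for a binary program
that is \emph{cons-free}, which means that it only passes on subterms of its input.

When the input is a word, the answer is classical. The suffixes of the word serve as
counters, and one obtains the logarithmic space classes \cite{J99}. For general terms,
Givan and McAllester \cite{GM02} showed that rules with several premises that build no
terms capture polynomial time in the number of distinct subterms. With one atom in the
body it is not clear that a program can even inspect its whole input. It cannot return
from a subterm to the place it came from, it has no successor relation on subterms,
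and it has no counters. For read-only programs on trees without an equality test,
Ben-Amram and Petersen \cite{BP98} proved that nondeterminism is strictly weaker than
recursion.

Our aim is to show that unification and nondeterminism overcome all three obstacles.
Over a finite signature and for ground queries, \emph{the cons-free binary programs
define exactly the relations that are in $\NL$ when equal subterms are shared}
(Theorem~\ref{main}). The same relations are defined by the cons-free B-stratifiable
programs, and by arbitrary programs that need only a bounded number of cells outside
their input. In particular, the continuation can be removed from every cons-free
program with non-overlapping clause heads, however many recursive calls its clauses
contain. These results concern memory. We do not claim that the new programs run
faster in a Prolog system.

\medskip
Section 2 translates a simple machine into binary programs. Section 3 gives examples
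and defines the space used by a program. Section 4 proves the main theorem and applies
it to the two main examples of \cite{HS04}. Section 5 extends it to larger space
bounds and compares it with earlier work.

\medskip
Programs are finite sets of definite clauses. An \emph{LD-derivation} is an
SLD-derivation that always selects the leftmost atom. We fix a finite set $\Sigma$ of
function symbols containing a constant. A \emph{relation} is a set $R$ of $d$-tuples of
ground $\Sigma$-terms, where $d\ge1$. A program \emph{defines} $R$ by the predicate $p$
if, for all ground $\Sigma$-terms $t_1,\dots,t_d$, the query
\[
T\equiv p(t_1,\dots,t_d)
\]
has a successful derivation exactly when $(t_1,\dots,t_d)\in R$. The program may use
symbols outside $\Sigma$. We call $T$ the \emph{input} and regard it as a term with
root symbol $p$. For a term $x$ we write $x.i$ for its $i$-th argument, $\Sub(x)$ for
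the set of its subterms (including $x$), and $\|x\|$ for the number of elements of
$\Sub(x)$. Throughout, $n=\|T\|$.

\section{A transformation of pointer machines to binary programs}

\begin{definition}
A program is \emph{cons-free} if, in each clause, every argument of a body atom is a
subterm of an argument of the head.
\end{definition}

In a derivation of $T$ by a cons-free program, all atoms are ground and all their
arguments lie in $\Sub(T)$. We shall describe cons-free binary programs by machines.

\begin{definition}
A \emph{pointer machine} has finitely many registers and a finite directed graph of
states, with an initial and an accepting state. Each edge carries an assignment or a
test of one of the forms
\[
x:=T,\qquad x:=y,\qquad x:=y.i,\qquad \mathrm{root}(x)=f,\qquad x=y,
\]
where $x,y$ are registers. Initially all registers hold $T$. A step follows any
outgoing edge whose test holds or whose assignment is defined. A computation is
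\emph{successful} if it reaches the accepting state, and it \emph{fails} if it is
blocked elsewhere.
\end{definition}

\begin{lemma}\label{transl}
From a pointer machine one can construct a cons-free binary program in which $T$ has a
successful derivation iff the machine has a successful computation on $T$. If all
computations on $T$ are finite, then so is the LD-tree of $T$.
\end{lemma}

\begin{proof}
Take one predicate for each pair consisting of a state and the set of registers that
hold $T$ itself. Its arguments are $t_1,\dots,t_d$ and the contents of the registers,
with $t_1$ as a dummy for a register holding $T$. One clause leads from $p$ to the
initial state, and the accepting state has unit clauses.

Each edge gives finitely many binary clauses. A root test or an assignment $x:=y.i$ is
expressed by a pattern in the head, with one clause for each possible root symbol. An
equality test is expressed by a repeated variable. For example, with $d=1$ and two
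registers $x,y$, neither holding $T$:
\begin{verbatim}
    s1(T1,X,tree(A,B)) :- s2(T1,A,tree(A,B)).      % x := y.1
    s2(T1,X,X)         :- s3(T1,X,X).              % x = y
\end{verbatim}
A test on a register holding $T$ is decided by the name of the predicate, and $T.i$ is
the argument $t_i$. The remaining assignments copy arguments. Apart from the entry
clause and the unit clauses, resolution steps correspond to machine steps. The last
claim follows by K\"onig's lemma.
\end{proof}

A \emph{routine} is a piece of a machine that is inserted as a macro and works on
private copies of its arguments. It \emph{terminates} if all its computations are
finite. Routines will never call each other recursively. Two of them are basic.
\begin{itemize}
\item To \emph{guess a subterm} of $x$, descend from $x$ along an arbitrary path and
stop anywhere.
\item To verify $u\ne v$, descend from $u$ and $v$ along the same arbitrary path and
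check that the root symbols reached are different.
\end{itemize}
Both terminate. By the second, a machine can branch on whether $u=v$.

\begin{definition}
Let $u\ne v$ be ground terms. Their \emph{difference path} $\delta(u,v)$ is the empty
word if their root symbols differ. Otherwise it is $i\,\delta(u.i,v.i)$, where $i$ is
least with $u.i\ne v.i$. Having fixed an order of the symbols, we write $u\prec v$ if
$u$ has the smaller symbol at position $\delta(u,v)$. We put
\[
\Delta(x)=\{\delta(u,v)\mid u,v\in\Sub(x),\ u\neq v\},\qquad K(x)=|\Delta(x)|.
\]
\end{definition}

The relation $\prec$ is the lexicographic order of prefix notations, so it is a linear
order. With two registers a machine can produce $\delta(u,v)$ letter by letter. Hence
terminating routines can decide $u\prec v$, compare two difference paths
lexicographically, and follow a difference path in a third term. This does not give a
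successor relation. To verify that no subterm lies between $u$ and $v$, one would have
to inspect all subterms.

\section{Binarization and hidden stacks}

\subsection*{A continuation can survive inside the data}

Following \cite{HS04}, a program is \emph{B-stratifiable} if its predicates can be
divided into numbered strata so that, in each clause, the last body atom is in no
higher stratum than the head, and all other body atoms are in strictly lower strata.
Binary programs are B-stratifiable. For a B-stratifiable program, the number of atoms
in the LD-resolvents of an atomic query is bounded by a constant
\cite[Lemma 4.8]{HS04}.

\begin{example}
The program \texttt{SAMELEAVES} \cite{D92,HS04} compares the leaf sequences of two
trees.
\begin{verbatim}
    sameleaves(leaf(L),leaf(L)).
    sameleaves(tree(T1,T2),tree(S1,S2)) :-
        getleaf(T1,T2,L,T), getleaf(S1,S2,L,S), sameleaves(S,T).
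    getleaf(leaf(A),C,A,C).
    getleaf(tree(A,B),C,L,O) :- getleaf(A,tree(B,C),L,O).
\end{verbatim}
It is B-stratifiable, so its continuation variables can be eliminated. But the term
\texttt{tree(B,C)} pushes the pending subtree \texttt{B} onto a stack \texttt{C}. This
stack is still present in the transformed program.
\end{example}

\begin{example}
The programs \texttt{FRONTIER} (with the usual \texttt{append}) and \texttt{ALLA} are
not B-stratifiable.
\begin{verbatim}
    frontier(leaf(X),[X]).
    frontier(tree(L,R),Res) :-
        frontier(L,L1), frontier(R,R1), append(L1,R1,Res).

    alla(leaf(a)).
    alla(tree(L,R)) :- alla(L), alla(R).
\end{verbatim}
Already \texttt{ALLA} shows the difficulty. One might try to replace the stack by
guessing the parent of the current subtree. This is unsound: a subterm may have several
parents, and returning to the wrong one skips a part of the tree. In fact no traversal
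of all occurrences is possible. A shortest successful derivation of a cons-free binary
program repeats no atom, so it has $n^{O(1)}$ steps, while the tree may have
$2^{\Omega(n)}$ leaves.
\end{example}

The following measure counts a stack wherever it is kept.

\begin{definition}
The \emph{space} of a query in a derivation of $T$ is the number of its atoms plus the
number of distinct terms, variables included, that occur in their arguments and are not
in $\Sub(T)$. A program defines $R$ \emph{in space $s(n)$} if it defines $R$ and every
true input has a successful SLD-derivation, under some selection rule, in which all
queries have space at most $s(n)$. If $s$ is constant, we speak of \emph{bounded space}.
\end{definition}

\begin{definition}
A \emph{code} of a term $x$ lists the elements of $\Sub(x)$ in some order, without
repetition. Each is given by a record of fixed format containing its root symbol and
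the list numbers of its arguments. A relation $R$ is in $\NSPACE(S(n))$ if some
nondeterministic Turing machine, given any code of $T$, accepts iff
$(t_1,\dots,t_d)\in R$, and in that case has an accepting computation with work space
$O(S(n))$. We put $\NL=\NSPACE(\log n)$.
\end{definition}

Machines for $\NL$ are assumed to halt, within logarithmic space, on all computations.
By the theorem of Immerman and Szelepcs\'enyi \cite{I88,Sz88}, $\NL$ is closed under
complement. Consequently, a set decided in deterministic logarithmic space with an
$\NL$ oracle is in $\NL$.

\begin{remark}\label{share}
Any acyclic graph representing a term can be converted into a code in logarithmic space
with an $\NL$ oracle. Indeed, it is in $\NL$ whether a node is reachable from the root,
and whether two nodes denote different terms. So one can keep the first reachable node
for each subterm.
\end{remark}

\begin{lemma}\label{upper}
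Let $s(n)\ge1$ be polynomially bounded. If a program defines $R$ in space $s(n)$, then
$R\in\NSPACE(s(n)\log n)$.
\end{lemma}

\begin{proof}
The Turing machine guesses a derivation. It stores the current query as a graph with
one \emph{new} node for each atom and for each term outside $\Sub(T)$. Edges lead to new
nodes or to records of the input. A query of space at most $s$, together with a renamed
clause, has $O(s)$ new nodes and takes $O(s\log(n+s))$ bits.

For a resolution step, use the usual graph unification with a list of pairs still to be
unified. A pair of identical nodes is dropped. Two different input nodes denote
different ground terms, so they cause failure. In all other cases one new node, a
variable if possible, is redirected to the other node. If neither is a variable, their
symbols are compared and the pairs of their arguments are added to the list. Each
redirection removes a new node, so only $O(s)$ pairs arise.

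Then check that the new nodes contain no cycle and discard those not used in the
resolvent. Finally, as long as a new non-variable term node has the same symbol and
arguments as another node, merge it into that node. Distinct term nodes now denote
distinct terms, by induction on height. All this fits in $O(s\log(n+s))$ bits.
\end{proof}

\section{Cons-free binary programs}

\begin{theorem}\label{main}
Let $R$ be a relation on the ground terms of a finite signature. The following are
equivalent.
\begin{enumerate}
\item $R$ is defined by a cons-free binary program whose LD-tree is finite for every
input.
\item $R$ is defined by a cons-free B-stratifiable program.
\item $R$ is defined by some program in bounded space.
\item $R\in\NL$, the input being given by its code.
\end{enumerate}
The program in 1 can be constructed from an $\NL$ machine for $R$.
\end{theorem}

The implication $1\Rightarrow2$ is trivial. The bound on resolvents recalled in
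Section~3 gives $2\Rightarrow3$, and Lemma~\ref{upper} gives $3\Rightarrow4$. For
$4\Rightarrow1$ we need two definitions, four lemmas and an algorithm.

The plan is as follows. Inductive counting enumerates $\Sub(T)$ if counters up to
$n^{O(1)}$ are available. We show that a machine which can read many different short
words can count up to their number. We apply this twice. The first application, to the
difference paths, gives counters up to $K(T)$. The second is to the \emph{names} of
subterms, where a name lists the symbols found at all difference paths. Names can be
read reliably only when the number of difference paths is known. This number is
computed for larger and larger subterms of $T$.

\subsection*{Counters made of subterms}

A \emph{routine with counters} has, in addition to its registers, finitely many
variables for natural numbers. They can be set to zero, copied, incremented,
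decremented when positive, and tested for zero. As is well known, such a routine can
simulate a Turing machine with work space $S$, using counter values $2^{O(S)}$ and one
more counter for the position of each input head.

\begin{lemma}\label{count}
There is a terminating routine with counters that, given $x\in\Sub(T)$, computes $\|x\|$
and any requested symbol of the code of $x$ in which subterms are listed in the order
$\prec$. All its successful computations give the correct result, and there is one with
counter values polynomial in $\|x\|$.
\end{lemma}

\begin{proof}
We use inductive counting \cite{I88,Sz88}. Let $S_i$ be the set of subterms occurring
in $x$ at depth at most $i$, and let $n_i=|S_i|$. Thus $n_0=1$. An element of $S_i$ is
guessed by descending at most $i$ steps. If $n_i$ is known, we can \emph{run through}
$S_i$ by guessing $n_i$ elements, each $\prec$-greater than the preceding one. A run
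that does not fail has met every element of $S_i$ once, in increasing order. Runs are
always carried to their end.

Put $u.0=u$. The elements of $S_{i+1}$ are the terms $u.j$ with $u\in S_i$ and $j$
between $0$ and the arity of $u$. Run through these pairs $(u,j)$ in lexicographic
order. By an inner run, decide for each pair whether an earlier pair gives the same
term. The number of pairs for which none does is $n_{i+1}$. For some $i<\|x\|$ we find
$n_{i+1}=n_i$, and then $S_i=\Sub(x)$. Further runs give the subterm with a given list
number and the list numbers of its arguments.
\end{proof}

It remains to implement the counters.

\begin{definition}
A \emph{numeration} is a pair of routines $\Zero(\pi,\bar a)$ and
$\Next(\pi,\bar a,\bar b)$ without counters. Here $\pi$ (the \emph{parameter}),
$\bar a$ and $\bar b$ are tuples of registers of fixed lengths, the last two of the
same length. Fix $T$ and a value of $\pi$.

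(i) The numeration is \emph{sound} at $\pi$ if both routines terminate on all tuples
over $\Sub(T)$, and there is a function $\nu$ from these tuples to $\mathbb N$ such that
success of $\Zero(\pi,\bar a)$ implies $\nu(\bar a)=0$ and success of
$\Next(\pi,\bar a,\bar b)$ implies $\nu(\bar b)=\nu(\bar a)+1$. We fix such a $\nu$ and
call $\nu(\bar a)$ the \emph{value} of $\bar a$.

(ii) It \emph{counts to $c$} at $\pi$ if there is a \emph{chain}
$\bar a_0,\dots,\bar a_c$ such that $\Zero(\pi,\bar a_0)$ and all
$\Next(\pi,\bar a_i,\bar a_{i+1})$ have successful computations.
\end{definition}

A numeration implements a counter by a tuple $\bar a$. To set it to zero, guess
$\bar a$ and call $\Zero$. To increment or decrement it, guess the new tuple and call
$\Next$ with the two tuples in the appropriate order. To confirm that it is zero, call
$\Zero$. To confirm that it is positive, decrement a copy. Two facts are immediate.
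\begin{itemize}
\item[(F1)] If the numeration is sound, every computation of the implementation follows
a computation of the routine with counters, except that it may fail earlier. So
termination and correctness of results are inherited.
\item[(F2)] If the numeration counts to $c$, every computation with counter values at
most $c$ can be followed by the implementation.
\end{itemize}
Whenever we use (F2), all counters of the numeration are represented by tuples from one
fixed chain. The machine need not know $c$.

\begin{lemma}\label{power}
For every numeration and every integer $e\ge1$ there is a numeration with the same
parameter that is sound wherever the first is, and that counts to $(c+1)^e$ wherever
the first counts to $c\ge1$.
\end{lemma}

\begin{proof}
Give a pair of tuples with values $i,j$ the value
$\langle i,j\rangle=(i+j)(i+j+1)/2+j$. It is zero iff $i=j=0$. Its successor is
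$\langle i-1,j+1\rangle$ if $i>0$, and $\langle j+1,0\rangle$ if $i=0$. These conditions
are checked by the given routines. The new numeration counts to $c'$, where
$c'+1=(c+1)(c+2)/2\ge(c+1)^{3/2}$. Repeat the construction a number of times that
depends only on $e$.
\end{proof}

Going beyond a polynomial gain requires some algebra. The next lemma is a weak form of
the expansion property of multiplicity codes due to Kalev and Ta-Shma \cite{KT22}, and
the proof follows their method.

\begin{lemma}\label{jets}
Let $q$ be a prime and let $r,h,L,B$ be positive integers with $rhL\le q$ and
$qB<h^r$. Let $A\subseteq\F_q[X]$ be a set of polynomials of degree less than $L$. If
for every $y\in\F_q$ the set
\[
J_y=\{f(y+Z)\bmod Z^r\mid f\in A\}
\]
has at most $B$ elements, then $|A|\le q^2B$.
\end{lemma}

\begin{proof}
There are at most $qB$ vectors $(f(y),f'(y),\dots,f^{(r-1)}(y))$ with $f\in A$ and
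$y\in\F_q$. As $qB<h^r$, some nonzero polynomial $H_0(Y_0,\dots,Y_{r-1})$ of degree less
than $h$ in each variable vanishes on all of them. Write
$H[f]=H(f,f',\dots,f^{(r-1)})\in\F_q[X]$. For $f\in A$ and $H$ with these degree bounds,
$H[f]$ has degree less than $rhL\le q$. Hence $H_0[f]=0$ for all $f\in A$.

As long as $H_j$ is not constant, let $H_{j+1}$ be its partial derivative with respect
to the variable of highest index occurring in it. It is nonzero because all exponents
are less than $q$. We reach a nonzero constant after fewer than $rh\le q$ steps. So for
each $f\in A$ there is a $j<q$ with $H_j[f]=0\ne H_{j+1}[f]$, and then a $y\in\F_q$ with
$H_{j+1}[f](y)\ne0$.

We claim that $j$, $y$ and $f(y+Z)\bmod Z^r$ determine $f$. Let $Y_c$ be the variable of
highest index in $H_j$. Differentiating $H_j[f]=0$ exactly $i\ge1$ times gives
\[
H_{j+1}[f]\cdot f^{(c+i)}+E_i(f,f',\dots,f^{(c+i-1)})=0,
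\]
where the polynomial $E_i$ depends only on $H_j$ and $i$. The given data determine
$f(y),\dots,f^{(c)}(y)$ and the nonzero value $H_{j+1}[f](y)$. By induction they
determine all derivatives of $f$ at $y$. Since $\deg f<q$, Taylor's formula determines
$f$. There are at most $q\cdot q\cdot B$ choices of the data.
\end{proof}

\begin{definition}
A \emph{reader} is a routine with counters that has parameters $\rho$ (registers and
counters), takes a tuple $\bar a$ and a number $i\ge1$, and returns a blank or a letter
of a fixed finite alphabet $\Gamma$. Fix $T$ and $\rho$, and let $W$ assign a word over
$\Gamma$ to every tuple $\bar a$. The reader \emph{reads $W$ with bound $L\ge1$} if

(i) it terminates for all $\bar a$ and $i$, and every successful computation returns the
$i$-th letter of $W(\bar a)$, or a blank if there is none;

(ii) all words $W(\bar a)$ have length at most $L$, and for all $\bar a$ and $i\le L+1$
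there is a successful computation with counter values at most $L+1$.
\end{definition}

\begin{lemma}\label{amplify}
For every reader there is a constant $e$ with the following property. From any
numeration $\cN$ with parameter $\pi$ one can construct a numeration $\cN'$ with
parameter $(\pi,\rho,\sigma)$, where the counters in $\rho$ are implemented by $\cN$
and $\sigma$ is a further tuple. Whenever $\cN$ is sound at $\pi$ and the reader, at
$\rho$, reads some $W$ with bound $L$, we have:
\begin{enumerate}
\item[(i)] $\cN'$ is sound for every $\sigma$;
\item[(ii)] if $\cN$ counts to $(L+1)^e$ at $\pi$, then for some $\sigma$ the numeration
$\cN'$ counts to the number $N$ of distinct words $W(\bar a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{power}, it suffices in (ii) to count to some $c\ge1$ with $(c+1)^3\ge N$.

\medskip\noindent\emph{Construction.}
The tuple $\sigma$ consists of three $\cN$-counters. Let $q,y,m$ be their values. A
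tuple of $\cN'$ has the form $\alpha=(\bar a_0,\bar a_1,\dots,\bar a_4)$, where
$\bar a_0$ is a tuple of $\cN$ and the others are arguments of the reader. If $m=0$,
then $\cN'$ behaves as $\cN$ on the component $\bar a_0$.

Let $m>0$. Identify $\Gamma$ with $\{1,\dots,|\Gamma|\}$, and a word
$\gamma_1\cdots\gamma_l$ with the polynomial $\sum_i\gamma_iX^{i-1}$ modulo $q$. Let
$f_1,\dots,f_4$ be the polynomials of $W(\bar a_1),\dots,W(\bar a_4)$, and put
\[
U_\alpha=f_1(y+Z)-f_2(y+Z),\qquad V_\alpha=f_3(y+Z)-f_4(y+Z).
\]
Write $\ord$ for the least exponent of $Z$ with a nonzero coefficient, and
$\ord0=\infty$. Call $\alpha$ \emph{proper} if $q$ is a prime greater than $|\Gamma|$
and $y$, the four words have length at most $q$, $V_\alpha\ne0$, and
$\ord U_\alpha\ge\ord V_\alpha$. Then
$G_\alpha=U_\alpha/V_\alpha=\sum_ig_iZ^i$ is a power series over $\F_q$. We take
$0\le g_i<q$ and define
\[
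\nu(\alpha)=\sum_{i<m}g_iq^i .
\]
Improper tuples get the value $0$. The routine $\Zero$ checks that $\alpha$ is proper
and $\ord G_\alpha\ge m$. The routine $\Next$ checks that $\alpha$ and $\beta$ are
proper and that, for some $i<m$,
\begin{equation}\label{carry}
\ord G_\beta=i\quad\text{and}\quad
G_\beta\equiv G_\alpha+1+Z+\dots+Z^i\pmod{Z^m}.
\end{equation}
This is the rule for adding $1$ in base $q$ with the carry stopping at digit $i$. So
for proper tuples the two conditions are equivalent to $\nu(\alpha)=0$ and to
$\nu(\beta)=\nu(\alpha)+1$, respectively.

No division of power series is needed. We have
$\ord G_\alpha=\ord U_\alpha-\ord V_\alpha$, and the congruence in (\ref{carry}) says
that
\[
\ord\bigl(U_\beta V_\alpha-U_\alpha V_\beta-(1+\dots+Z^i)V_\alpha V_\beta\bigr)
\ \ge\ m+\ord V_\alpha+\ord V_\beta .
\]
Each coefficient involved is a sum, with a bounded number of indices, of products of
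letters, powers of $y$ and binomial coefficients modulo $q$. The upper indices of the
binomial coefficients are less than $q$, so they are quotients of factorials in $\F_q$.
Thus both conditions are decided by a halting deterministic Turing machine in
logarithmic space, given the eight words and $q,y,m$ in unary on separate input tapes.
The routines of $\cN'$ simulate this machine, call the reader for the letters, and
implement all counters by $\cN$. Now (i) follows from (F1).

\medskip\noindent\emph{Choice of $\sigma$.}
Let $M=\max\{(2L)^{16},|\Gamma|+1\}$ and choose a prime $q$ with $M\le q\le2M$. Take $e$
so large that, for all $L\ge 1$, the number $(L+1)^e$ is at least $q^{11}$ and bounds
the counters in the above simulation for $y<q$ and $m\le L$. If $N\le q^{11}$, then
$m=0$ will do.

Otherwise let $\lambda\ge3$ be greatest with $q^{3\lambda+2}<N$. The words give a set
$A$ of $N$ distinct polynomials of degree less than $L$. Hence $3\lambda+2<L$. Put
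\[
r=4\lambda,\qquad m=2\lambda,\qquad h=\lceil q^{7/8}\rceil,\qquad B=q^{3\lambda}.
\]
Then $rhL\le4L^2q^{7/8}\le q$ and $h^r\ge q^{7\lambda/2}>qB$. Since $|A|>q^2B$,
Lemma~\ref{jets} gives a $y$ with $|J_y|>q^{3\lambda}$. Let $\sigma$ represent these
$q,y,m$.

Let $g\in\F_q[Z]$ have degree less than $m$. Consider the map $(u,v)\mapsto u-gv$ from
$J_y\times J_y$ to $\F_q[Z]/(Z^r)$. Its domain has more than $q^{6\lambda}$ elements and
its target has $q^{4\lambda}$. So some fibre has more than $q^{2\lambda}$ elements.
Within a fibre $v$ determines $u$, and a residue class modulo $Z^m$ has only
$q^{2\lambda}$ elements in $\F_q[Z]/(Z^r)$. Hence the fibre contains pairs $(u,v)$ and
$(u',v')$ with $v\not\equiv v'\pmod{Z^m}$.

Choose $\bar a_1,\dots,\bar a_4$ whose words give $u,u',v,v'$. Then
\[
U_\alpha\equiv gV_\alpha\pmod{Z^{2m}}\quad\text{and}\quad\ord V_\alpha<m .
\]
So $\alpha$ is proper and $G_\alpha\equiv g\pmod{Z^m}$. Every number below $q^m$ is
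therefore the value of a proper tuple. By (F2), $\cN'$ counts to $c=q^m-1$. Finally,
$N\le q^{3\lambda+5}\le q^{6\lambda}=(c+1)^3$.
\end{proof}

\subsection*{Elimination of the stack}

Let $\mathcal M$ be an $\NL$ machine for $R$. We construct three numerations, each from
the one before. A sufficiently large constant $e$ is fixed below.

\medskip\noindent\emph{Lengths of paths.}
Let $\ell$ be the greatest length of a word in $\Delta(T)$. Give a pair $(u,v)$ the
value $0$ if $u=v$, and the value $1+|\delta(u,v)|$ otherwise. $\Zero$ tests equality,
and $\Next$ compares the values of two pairs by following their difference paths in
step. This numeration is sound. It counts to $\ell+1$, because $\Delta(T)$ is closed
under suffixes. By Lemma~\ref{power} we obtain a numeration $\cN_0$ without parameter
such that
\begin{itemize}
\item[(N0)] $\cN_0$ is sound and counts to $(\ell+2)^e$.
\end{itemize}

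\noindent\emph{Paths as words.}
Let $W(u,v)=\delta(u,v)$, and let $W(u,u)$ be empty. A reader that follows the path
while counting down $i$ reads $W$ with bound $\ell+1$. There are at least $K(T)\ge1$
distinct words. Apply Lemma~\ref{amplify} to $\cN_0$, and then Lemma~\ref{power}. We
obtain $\cN_1$, with a parameter $\sigma_1$, such that
\begin{itemize}
\item[(N1)] $\cN_1$ is sound for every $\sigma_1$, and for some $\sigma_1$ it counts to
$(K(T)+1)^e$.
\end{itemize}
We call a value of $\sigma_1$ with the latter property \emph{good}.

\medskip\noindent\emph{Names as words.}
Let $x\in\Sub(T)$, and let $w_1,\dots,w_{K(x)}$ be the elements of $\Delta(x)$ in
lexicographic order. For $z\in\Sub(T)$ let $\nm_x(z)$ be the word whose $i$-th letter is
the symbol of $z$ at position $w_i$, or $\#$ if $z$ has no such position. Distinct
$z,z'\in\Sub(x)$ have distinct names, since $\delta(z,z')\in\Delta(x)$. So there are at
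least $\|x\|$ names.

Consider the following reader, whose parameters are $x$ and a counter $\kappa$. On
arguments $z$ and $i$, it returns a blank if $i>\kappa$. Otherwise it guesses $\kappa$
pairs of distinct subterms of $x$, one after another, and checks that their difference
paths increase strictly. At the $i$-th pair it follows the path in $z$ and remembers the
letter found. It returns this letter after all $\kappa$ pairs have been checked.

If $\kappa=K(x)$, a successful computation must have met exactly
$w_1,\dots,w_{K(x)}$. In this case the reader reads $\nm_x$ with bound $K(T)$. Apply
Lemma~\ref{amplify} to $\cN_1$, and then Lemma~\ref{power}. We obtain $\cN_2$, with
parameter $(\sigma_1,x,\kappa,\sigma_2)$, such that
\begin{itemize}
\item[(N2)] if the $\cN_1$-counter $\kappa$ has value $K(x)$, then $\cN_2$ is sound for
every $\sigma_2$. If moreover $\sigma_1$ is good, then $\cN_2$ counts to $(\|x\|+1)^e$
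for some $\sigma_2$.
\end{itemize}

The number $K(x)$ can be computed from a code of $x$ in deterministic logarithmic
space. One goes through the pairs of distinct records and counts those whose difference
path is not that of an earlier pair. Let $\mathcal K$ be a Turing machine that does
this. By Lemma~\ref{count}, routines with counters can simulate $\mathcal K$ on the code
of any $x$ and $\mathcal M$ on the code of $T$. For a suitable constant $c$, the counter
values needed are at most $(\|x\|+1)^c$ and $(n+1)^c$, respectively.

Let $k$ be the greatest arity in $\Sigma\cup\{p\}$. We take $e$ at least as large as the
constants of Lemma~\ref{amplify} for our two readers, and such that
$(kj+2)^c\le(j+1)^e$ for all $j\ge1$.

\begin{algo}\mbox{}

\noindent\textbf{Input:} a ground atom $T$.

\begin{enumerate}
\item[I.] Guess $\sigma_1$. Guess a constant $x\in\Sub(T)$. Set the $\cN_1$-counter
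$\kappa$ to $0$.
\item[II.] \textbf{While} $x\ne T$ \textbf{do}
\begin{enumerate}
\item[a)] guess $\sigma_2$, and guess an $x'\in\Sub(T)$ that has $x$ as an argument;
\item[b)] simulate $\mathcal K$ on the code of $x'$, implementing counters by $\cN_2$ at
$(\sigma_1,x,\kappa,\sigma_2)$;
\item[c)] transfer the result to an $\cN_1$-counter $\kappa'$, by counting it down while
counting $\kappa'$ up from $0$;
\item[d)] discard the $\cN_2$-counters and put $x:=x'$, $\kappa:=\kappa'$.
\end{enumerate}
\item[III.] Guess $\sigma_2$. Simulate $\mathcal M$ on the code of $T$, implementing
counters by $\cN_2$ at $(\sigma_1,T,\kappa,\sigma_2)$. Accept if $\mathcal M$ accepts.
\end{enumerate}
\end{algo}

The routines of $\cN_2$ call those of $\cN_1$, which call those of $\cN_0$. Every round
of step II reuses the same registers. Hence Algorithm~1 is a pointer machine.

\begin{invariant}\label{inv}
In every computation, whenever the condition of the loop is tested, $\kappa$ has value
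$K(x)$.
\end{invariant}

\begin{proof}
By (N1), $\cN_1$ is sound whichever $\sigma_1$ was guessed. Initially $x$ is a constant
and $K(x)=0$. If the invariant holds at the start of a round, then $\cN_2$ is sound in
that round, by (N2). By (F1), steps b) and c) either fail or leave the value $K(x')$ in
$\kappa'$.
\end{proof}

\begin{proof}[Proof of $4\Rightarrow1$ in Theorem~\ref{main}]
By Lemma~\ref{transl} it suffices to show that Algorithm~1 terminates and accepts
exactly the true inputs.

\medskip\noindent\emph{Termination.}
By Invariant~\ref{inv}, numerations are used only at parameters at which they are sound.
So every step terminates, by (F1). The height of $x$ increases in each round, so the
loop terminates too.

\medskip\noindent\emph{Accepted inputs are true.}
In step III the numeration $\cN_2$ is sound. By (F1), a successful computation follows
an accepting computation of $\mathcal M$.

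\medskip\noindent\emph{True inputs are accepted.}
Descend from $T$ to a constant, always passing to an argument with the greatest number
of distinct subterms. Read backwards, this gives terms $x_0,x_1,\dots,x_l=T$ with
\[
\|x_{i+1}\|\le k\|x_i\|+1 .
\]
Let the algorithm guess a good $\sigma_1$ and these terms. In the round with $x=x_i$,
let it guess $\sigma_2$ as in (N2). Then $\cN_2$ counts to
$(\|x_i\|+1)^e\ge(\|x_{i+1}\|+1)^c$, so step b) can be completed, by (F2). Step c) can be
completed because $K(x_{i+1})\le K(T)$. In step III, for a suitable $\sigma_2$, the
numeration $\cN_2$ counts to $(n+1)^e$. So an accepting computation of $\mathcal M$ can
be followed.

All the constructions are effective in $\mathcal M$.
\end{proof}

\subsection*{Programs from which the stack can be removed}

Since $\NL$ is closed under complement, we have the following.

\begin{corollary}
If a relation is defined by a cons-free B-stratifiable program, then its complement
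among the tuples of ground $\Sigma$-terms is defined by a cons-free binary program.
\end{corollary}

The theorem also gives a syntactic class that allows several recursive calls in one
clause. It contains \texttt{ALLA}, and more generally the usual programs for tree
languages accepted by deterministic top-down automata.

\begin{corollary}\label{class}
Let $P$ be a cons-free program whose predicates are divided into strata so that no body
atom is in a higher stratum than the head of its clause. Suppose that, for each stratum,
the clauses with head in that stratum satisfy one of the following:
\begin{enumerate}
\item[(i)] each of them has at most one body atom in that stratum;
\item[(ii)] no two of them have heads with a common instance.
\end{enumerate}
Then for each predicate of $P$ one can construct a cons-free binary program that defines
the same relation and terminates on all inputs.
\end{corollary}

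\begin{proof}
An atom with arguments in $\Sub(T)$ is described by $O(\log n)$ bits. We show, by
induction on the strata, that truth of such atoms can be verified in $\NL$. Then so can
falsity. In case (i), guess the sequence of calls within the stratum and verify the
calls to lower strata on the way.

In case (ii), an atom matches at most one clause, and the match determines the body.
Draw edges from the atom to the atoms of the same stratum in this body. Call the atom
\emph{stuck} if it matches no clause or if the body has a false atom of a lower stratum.
An atom is true iff no stuck atom and no cycle is reachable from it. This is the
complement of an $\NL$ condition. Now apply Theorem~\ref{main}.
\end{proof}

The program \texttt{FRONTIER} is not cons-free. It is the example given in \cite{HS04}
of a continuation that grows without bound. Nevertheless its relation needs no stack.

\begin{proposition}\label{front}
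Over any finite signature containing its symbols, the ground relation \textup{\texttt{frontier}}
is defined by a cons-free binary program that terminates on all inputs.
\end{proposition}

\begin{proof}
We decide \texttt{frontier}$(t,l)$ in logarithmic space with an $\NL$ oracle. We name
positions by hashing, as in \cite{GSTV14}. Let $\Pi$ be the set of positions of $t$ all
of whose proper prefixes carry the symbol \texttt{tree}. These are words over $\{1,2\}$
of length less than $n$. Read in base $3$, they are distinct numbers below $3^n$.

If the input is true, the list $l$ has fewer than $n$ entries, so $|\Pi|<2n$. The product
of the positive differences of elements of $\Pi$ is then less than $3^{2n^3}$. One of the
first $4n^3$ primes does not divide it, and modulo this prime the elements of $\Pi$ are
distinct.

For a modulus $r=n^{O(1)}$, it is in $\NL$ whether two different elements of $\Pi$ are
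congruent: guess both in step, letter by letter, keeping their residues. Search the
first $4n^3$ primes for an $r$ without such a collision, and reject if there is none.
Positions are now named by residues. It is in $\NL$ whether a given residue names a
position carrying a given subterm. The children of a \texttt{tree} position $j$ are
$3j+1$ and $3j+2$ modulo $r$, and the parent of a position is found by search. So we can
traverse $\Pi$ from left to right, check that each maximal position carries a term
\texttt{leaf}$(u)$, and check that $l$ is the list of these terms $u$.
\end{proof}

\subsection*{A negative result}

Theorem~\ref{main} also limits what any transformation can achieve. Let $\CL$ be the
class of sets $\{w\mid f_1(w)=f_2(w)\}$, where $f_1$ and $f_2$ count the accepting
computations of two halting nondeterministic logarithmic space machines \cite{AO96}. It
contains $\NL$, and singularity of integer matrices is complete for it.

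\begin{proposition}\label{same}
If some program defines the ground relation \textup{\texttt{sameleaves}} in bounded space, then
$\NL=\CL$.
\end{proposition}

\begin{proof}
Take two machines as above and a word $w$. By adding a clock and rejecting branches, we
may assume that their configuration graphs are acyclic and that every non-halting
configuration has two successors. Label these configurations with \texttt{tree}. For the
$i$-th machine, let $B_i$ be the term at the initial configuration when each halting
configuration is replaced by \texttt{leaf(a)}. Define $A_i$ in the same way, but with
\texttt{tree(leaf(a),leaf(a))} for the accepting ones.

Then $A_i$ has $f_i(w)$ more leaves than $B_i$. So $f_1(w)=f_2(w)$ iff
\texttt{tree}$(A_1,B_2)$ and \texttt{tree}$(A_2,B_1)$ have the same leaf sequence.
Acyclic graphs for these terms are computable from $w$ in logarithmic space. The claim
follows from Remark~\ref{share} and Lemma~\ref{upper}.
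\end{proof}

\begin{proposition}\label{circ}
The statement that, over every finite signature, every relation defined by a cons-free
program is defined by a cons-free binary program is equivalent to $\NL=\PT$.
\end{proposition}

\begin{proof}
A cons-free program has polynomially many clause instances with arguments in $\Sub(T)$,
so its relations are in $\PT$. If $\NL=\PT$, Theorem~\ref{main} applies. Conversely,
consider the cons-free program \texttt{CIRCUIT}:
\begin{verbatim}
    val(one).                       val(or(X,Y)) :- val(X).
    val(and(X,Y)) :- val(X), val(Y).  val(or(X,Y)) :- val(Y).
\end{verbatim}
Let the signature also contain a constant \texttt{zero}. If the relation \texttt{val} is
in $\NL$, then by Remark~\ref{share} so is the $\PT$-complete monotone circuit value
problem.
\end{proof}

\section{Results and Comparison}

The table summarizes our examples. The last column refers to ground queries over a
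finite signature. B-stratifiability of the given program does not predict it.

\begin{center}
\begin{tabular}{lcc}\hline\hline
\emph{Program}&\emph{B-stratifiable}&\emph{cons-free binary equivalent}\\ \hline
\texttt{ALLA}&no&yes (Corollary \ref{class})\\
\texttt{FRONTIER}&no&yes (Proposition \ref{front})\\
\texttt{SAMELEAVES}&yes&only if $\NL=\CL$ (Proposition \ref{same})\\
\texttt{CIRCUIT}&no&iff $\NL=\PT$ (Proposition \ref{circ})\\ \hline\hline
\end{tabular}
\end{center}

\subsection*{Memory usage}

Bounded space is the lowest case of a general correspondence. On inputs of any shape,
each cell outside the input is worth $\Theta(\log n)$ bits.

\begin{theorem}
Let $R$ be a relation on the ground terms of a finite signature, and let $s(n)\ge1$ be
polynomially bounded. Then some program defines $R$ in space $O(s(n))$ iff
$R\in\NSPACE(s(n)\log n)$. In that case the program can be chosen binary.
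\end{theorem}

\begin{proof}
One direction is Lemma~\ref{upper}. For the other, take a Turing machine for $R$ with one
work tape, and change step III of Algorithm~1 as follows. Compute $n$ by
Lemma~\ref{count} and divide the tape into blocks of $\lceil\log_2n\rceil$ squares. The
content of a block is a number $n^{O(1)}$, so for a large enough $e$ it fits into an
$\cN_2$-counter. Keep the scanned block in such a counter.

Keep the visited blocks to its left and to its right on two stacks, passed as two
further arguments. A stack is a new constant or a term
$\mathtt{cell}(\bar a,\mathit{Rest})$, where \texttt{cell} is a new symbol and $\bar a$
is a tuple of $\cN_2$. Pushing, popping and testing for emptiness are binary clauses. The
parameter of $\cN_2$ is fixed during step III, so stored tuples keep their values. The
proof of correctness is therefore unchanged. Each block contributes at most one term
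outside $\Sub(T)$, and a computation in space $O(s(n)\log n)$ visits $O(s(n))$ blocks.
\end{proof}

Our measure is the memory of a single derivation. It does not include the choice points
that a Prolog system keeps while searching for that derivation.

\subsection*{Cons-free binarization and other approaches}

1) The transformation of Hr\r{u}za and \v{S}t\v{e}p\'anek \cite{HS04} preserves computed
answers for arbitrary queries and gives programs of practical use. Ours preserves only
the ground relation, and it relies heavily on guessing. In exchange, it gives an exact
criterion. Condition 3 of Theorem~\ref{main} allows any program and any selection rule.
So no method, whether conjunctive partial deduction or another unfold/fold strategy, can
produce a definite program in bounded space for a relation outside $\NL$. Inside $\NL$,
one atom and no new terms suffice.

\medskip
2) Jones \cite{J99} characterized polynomial time and logarithmic space on lists of bits
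by cons-free programs and their tail-recursive fragment. There are also logic
programming characterizations of logarithmic space on words \cite{ABPS14,BDF25}. In these
settings the input comes with a successor relation. The closest result on general terms
is that of Givan and McAllester \cite{GM02}, who measure terms as we do and characterize
polynomial time by rules that introduce no new terms. Theorem~\ref{main} is its
counterpart for logarithmic space. With several premises, a statement about all subterms
is proved by recursion on all arguments. With one premise this recursion is not
available, and Section 4 is needed to replace it.

\medskip
3) Ben-Amram and Petersen \cite{BP98} study cons-free programs on trees. They separate
deterministic, nondeterministic and recursive programs without pointer equality, and
relate programs with pointer equality to standard complexity classes. On a tree stored
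without sharing, pointer equality distinguishes occurrences, so a guessed parent can be
checked. Unification cannot distinguish occurrences, and our size $n$ may be
exponentially smaller than the size of the tree.

\medskip
4) Our pointer machines are nondeterministic versions of the jumping automata of Cook
and Rackoff \cite{CR80}, running on the labelled graph of $\Sub(T)$. Edmonds, Poon and
Achlioptas \cite{EPA99} asked whether nondeterministic jumping automata can carry out
inductive counting without names for the nodes. Hofmann and Ramyaa \cite{HR13} showed
that they have the full power of $\NL$ on several families of Cayley graphs, using
counters made of group elements. Algorithm~1 achieves this, with a fixed finite control,
on all maximally shared term graphs. It uses both acyclicity and maximal sharing, and we
make no claim about other graphs.

\medskip
5) Apart from inductive counting, the proof borrows two tools. Lemma~\ref{jets} comes
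from the theory of expanders built from codes \cite{KT22}. The pigeonhole argument that
writes an arbitrary element as a quotient of two differences is familiar from
sum-product estimates \cite{BKT04}. As far as we know, their use to make counters out of
subterms is new, as is the certification of these counters along a path of largest
arguments.

\end{document}
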